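# A Configuration Hierarchy for the Single-Edge Line Planning Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The configuration model of Borndörfer, Hoppmann, and Karbstein counts how many lines run at each frequency on an edge, and thereby treats all these lines alike. We refine it by counting separately in $p$ classes of lines, for all partitions into classes at once, and ask how large $p$ must be on a single edge with $k$ frequencies. For nonnegative costs, $k$ classes give an integrality gap of at most 2, whereas for $k\ge2$ the gap with $k-1$ classes is unbounded. The worst-case number of classes needed for the integer hull is $2^{k^2-k\log_2k+O(k)}$. In particular, it is bounded independently of the number of lines, the demand, and the frequency values.

**Keywords and phrases** line planning, polyhedral combinatorics, extended formulations, integrality gap

## 1 Introduction

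A line plan assigns frequencies to the lines of a public transport network so that every edge receives enough service. The quality of an integer programming model for this task depends on how well it describes the options on a single edge.

Borndörfer, Hoppmann, and Karbstein [3] list these options as *frequency configurations*. They prove that the resulting LP implies MIR inequalities and the symmetric members of the band inequalities of Stoer and Dahl [13], see also Wolsey [14]. Hoppmann [10] adds multicover inequalities and configurations for sets of edges. For general integer programs, Köppe, Louveaux, and Weismantel [11] build extended formulations from a partition of the variables into blocks. Hojny and Roy [9] group the lifted cover inequalities of knapsacks with few weights into polynomially many families. Faenza and Sanità [7] approximate down-monotone polytopes, to any fixed accuracy, by inequalities with logarithmically many distinct coefficients.

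The configuration model yields precisely the inequalities that do not distinguish between the lines on an edge. In this paper we ask *how many classes of lines have to be distinguished*. For a single edge with $k$ frequencies we find two thresholds. Exactly $k$ classes are needed, in the worst case, to imply all band inequalities or to bound the integrality gap for nonnegative costs. To obtain all facets, $(\Theta(2^k/k))^k$ classes always suffice and are sometimes necessary. We know of no published bound on the latter number in terms of $k$ alone. Our results concern the strength of the relaxations, not the effort of solving them.

Several tools are borrowed. The factor 2 comes from the knapsack cover inequalities of Carr, Fleischer, Leung, and Phillips [4], in the form due to Fielbaum, Morales, and Verschae [8]. Doignon's theorem [6] is used as in the optimality certificates of Baes, Oertel, and Weismantel [1]. The lattice approximation in Section 4 is an idea of Paz and Schnorr [12].

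## 2 Problem Description

The models that we study add constraints edge by edge, so we fix one edge. An *instance* consists of the set $L$ of the $n$ lines on this edge, positive integer frequencies $f_1<\dots<f_k$, and an integer demand $F$ with $0<F\le nf_k$. We put $f_0=0$ and $[k]=\{1,\dots,k\}$. A *plan* is a map $\sigma:L\to\{0,\dots,k\}$. Its *load* is $\sum_l f_{\sigma(l)}$, and it is *feasible* if its load is at least $F$.

### 2.1 Standard Model

The variable $x_{l,j}$, $j\in[k]$, indicates that line $l$ runs at frequency $f_j$. We abbreviate $x_{l,0}=1-\sum_{j\in[k]}x_{l,j}$. The plans correspond to the vertices of the product of simplices
$$X=\{x\in\mathbb R^{L\times[k]}: x_{l,j}\ge0\text{ for all }l\in L,\ 0\le j\le k\}.$$
The *single-edge polytope* $P$ is the convex hull of the feasible plans.

In an inequality $a^Tx\ge b$, we call $a_l=(a_{l,1},\dots,a_{l,k})$ the *row* of line $l$, and we put $a_{l,0}=0$. The *number of classes* of the inequality is its number of distinct rows.

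A valid band in the sense of [3] is an infeasible plan $\beta$. It gives the valid *band inequality*
$$\sum_{l\in L}\ \sum_{j>\beta(l)}x_{l,j}\ge1. \tag{1}$$

### 2.2 Configuration Models with Classes

▶ **Definition 1.** Let $\mathcal C$ be a partition of $L$ into classes. A *$\mathcal C$-configuration* is a vector $q\in\mathbb N_0^{\mathcal C\times[k]}$ with
$$\sum_{j}q_{C,j}\le|C|\quad\forall C\in\mathcal C,\qquad \sum_{C,j}f_j\,q_{C,j}\ge F.$$
We denote the set of these vectors by $\bar{\mathcal Q}(\mathcal C)$, and the set of its componentwise minimal elements by $\mathcal Q(\mathcal C)$.

Let $P_{\mathcal C}$ be the set of all $x\in X$ for which some $y\ge0$ satisfies
$$\sum_{l\in C}x_{l,j}\ge\sum_{q\in\mathcal Q(\mathcal C)}q_{C,j}\,y_q\quad\forall C\in\mathcal C,\ j\in[k],\qquad\sum_{q\in\mathcal Q(\mathcal C)}y_q=1. \tag{2}$$
For $\mathcal C=\{L\}$ this is the LP relaxation of the configuration model of [3] on our edge. *Level $p$* of the configuration hierarchy is
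$$P^p=\bigcap_{|\mathcal C|\le p}P_{\mathcal C}.$$

▶ **Example 2.** Take three lines, $f_1=2$, $f_2=8$, and $F=5$. With one class, the minimal configurations are $(3,0)$ and $(0,1)$. Weighting them by $\frac23$ and $\frac13$ shows that $P^1$ contains the point with nonzero entries $x_{1,1}=x_{2,1}=1$ and $x_{3,2}=\frac13$. This point violates the band inequality
$$x_{1,2}+x_{2,2}+x_{3,1}+x_{3,2}\ge1,$$
which has two classes.

We call the numbers $\sum_{l\in C}x_{l,j}$ the *class sums* of $x$.

▶ **Lemma 3.** *A point $x\in X$ lies in $P_{\mathcal C}$ if and only if its vector of class sums lies in $\operatorname{conv}\bar{\mathcal Q}(\mathcal C)$. Consequently, $P^p$ is the set of points of $X$ that satisfy all valid inequalities for $P$ with at most $p$ classes.*

**Proof.** If the class sums are a convex combination of configurations, replace each configuration by a minimal one below it to obtain (2).

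Conversely, suppose that (2) holds with slacks $r_{C,j}$. Draw $q$ with probability $y_q$, and let $s_C$ be the expected number of lines of $C$ that $q$ leaves unused. Since $x\in X$, we have $\sum_jr_{C,j}\le s_C$. If $s_C>0$, give each unused line of $C$ the frequency $f_j$ with probability $r_{C,j}/s_C$. This produces a random configuration whose mean is the vector of class sums.

Finally, the configurations are exactly the class sums of feasible plans. Hence the valid inequalities for $\operatorname{conv}\bar{\mathcal Q}(\mathcal C)$ correspond to the valid inequalities for $P$ whose rows are constant on each class. ◀

## 3 Comparison of the Models

Lemma 3 gives $P^1\supseteq P^2\supseteq\dots\supseteq P^n=P$. Our first result locates the level at which the integrality gap becomes bounded.

▶ **Theorem 4.**

*(a) In every instance with $k$ frequencies, all band inequalities are valid for $P^k$, and for every $c\ge0$,*
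$$\min_{x\in P}c^Tx\le2\min_{x\in P^k}c^Tx.$$

*(b) For all integers $k\ge2$ and $r\ge1$ there are an instance with $k$ frequencies and a band inequality $c^Tx\ge1$ such that*
$$\min_{x\in P^{k-1}}c^Tx\le\frac1{r+1}.$$

The second result locates the level at which the hierarchy becomes exact. Let $p^*(k)$ be the least $p$ such that $P^p=P$ in every instance with $k$ frequencies.

▶ **Theorem 5.** *The number $p^*(k)$ is finite, and*
$$2^{(k-2)\left(k-3-\lceil\log_2(k-2)\rceil\right)}\ \le\ p^*(k)\ \le\ \binom{2^k+k-1}{k}+2^k,$$
*where the upper bound holds for all $k\ge1$ and the lower bound for $k\ge6$. Hence*
$$\log_2p^*(k)=k^2-k\log_2k+O(k).$$

The last formula follows from the two bounds because $\binom{2^k+k-1}{k}\le(e2^{k+1}/k)^k$.

Theorem 5 is also a statement about facets. By Lemma 3, $P^p$ is described by the inequalities of $X$, which have at most two classes, and finitely many inequalities with at most $p$ classes. Therefore, if $P$ is full-dimensional and $p\ge2$, then
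$$P^p=P\iff\text{every facet defining inequality of $P$ has at most $p$ classes.} \tag{3}$$

We prove Theorem 4 in Section 3.1, the upper bound of Theorem 5 in Section 3.2, and its lower bound in Section 4.

### 3.1 Band Inequalities

Let $\beta$ be a plan with deficit $D=F-\sum_lf_{\beta(l)}>0$, and write $z^+=\max\{z,0\}$. The *knapsack cover inequality* [4, 8] of $\beta$ is
$$\sum_{l,j}\min\{(f_j-f_{\beta(l)})^+,D\}\,x_{l,j}\ge D. \tag{4}$$
On $X$ it implies (1). It can have $k+1$ classes, but mixed integer rounding saves one of them.

▶ **Lemma 6.** *Inequality (4) is valid for $P^k$.*

**Proof.** Let $T=\beta^{-1}(k)$, and obtain $\beta'$ from $\beta$ by resetting the lines in $T$ to 0. Put $\delta=\min\{f_k,D\}$. We claim that
$$\sum_{l,j}\min\{(f_j-f_{\beta'(l)})^+,D\}\,x_{l,j}\ge|T|\,\delta+D \tag{5}$$
is valid for $P$. For a feasible plan $\sigma$, the numbers $w_l=(f_{\sigma(l)}-f_{\beta'(l)})^+$ lie in $[0,f_k]$ and sum to at least $|T|f_k+D$. If $D\ge f_k$, this is (5).

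Otherwise, let $s$ be the number of lines with $w_l\ge D$. If $s>|T|$, then (5) holds. If $s\le|T|$, the remaining $w_l$ sum to at least $(|T|-s)f_k+D\ge(|T|-s+1)D$, and (5) holds again.

Since $\beta'$ takes at most $k$ values, (5) is valid for $P^k$. On $X$, each line in $T$ contributes at most $\delta$ to the left-hand side. Removing these lines gives (4). ◀

**Proof of Theorem 4(a).** Lemma 6 gives the band inequalities. For the gap we follow the rounding argument of [8], and include it because our costs need not be monotone in the frequency.

Let $x\in P^k$, and let $\beta(l)$ be the largest $j\ge0$ with $\sum_{i\ge j}x_{l,i}\ge\frac12$. Let $X'$ be the face of $X$ spanned by the plans $\sigma\ge\beta$. Define $x'\in X'$ by setting $x'_{l,j}=2x_{l,j}$ for $j>\beta(l)$ and putting the remaining mass of $l$ on $\beta(l)$. Then $x'\le2x$, so it suffices to show that $x'\in P$.

If $\beta$ is feasible, then $X'\subseteq P$. Otherwise, let $g$ be the left-hand side of (4). By Lemma 6, $g(x')=2g(x)\ge2D$. Every vertex of $X'\cap\{g\ge2D\}$ lies on an edge of $X'$. The ends of such an edge differ in one line, so their values of $g$ differ by at most $D$. Both ends are thus plans $\sigma\ge\beta$ with $g\ge D$, and such plans are feasible. Hence $x'\in X'\cap\{g\ge2D\}\subseteq P$. ◀

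**Proof of Theorem 4(b).** Take the frequencies $1,\dots,k-1,M$ with $M=r(k-1)+1$. The lines are a special line $l_0$ and groups $L_0,\dots,L_k$ of $2krM$ lines each. Let $\beta=j$ on $L_j$ and $\beta(l_0)=0$, and let $F$ be the load of $\beta$ plus one.

Obtain $\bar x$ from the incidence vector of $\beta$ by setting $\bar x_{l_0,k}=1/(r+1)$. The left-hand side of (1) at $\bar x$ is $1/(r+1)$. We show that $\bar x\in P_{\mathcal C}$ whenever $|\mathcal C|\le k-1$.

For each $j\in\{0,\dots,k\}$ choose a class $C(j)$ that contains at least $2rM$ lines of $L_j$. There are two distinct pairs $i<j$ and $i'<j'$ with $C(i)=C(j)$ and $C(i')=C(j')$. Put
$$g=f_j-f_i,\qquad g'=f_{j'}-f_{i'},\qquad h=\gcd(g,g').$$
Then $h\le k-1$, because either $\min\{g,g'\}\le k-1$, or $j=j'=k$ and $0<|g-g'|\le k-1$. Choose integers $s,s'$ with $sg+s'g'=h$ and $|s|,|s'|\le M$.

To *move $s$ lines from $i$ to $j$* means to reassign $s$ lines of $L_i\cap C(i)$ to $j$ if $s\ge0$, and $|s|$ lines of $L_j\cap C(j)$ to $i$ if $s<0$. As $C(i)=C(j)$, the effect on the class sums is linear in $s$. Starting from $\beta$, form two plans:

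- For $\sigma^1$, move $s$ lines from $i$ to $j$ and $s'$ lines from $i'$ to $j'$.
- For $\sigma^2$, move $-rs$ and $-rs'$ lines instead, and run $l_0$ at frequency $M$.

Each plan moves at most $2rM$ lines, so its two moves can use distinct lines. The loads are $F-1+h$ and $F-1-rh+M$, so both plans are feasible. Their combination with weights $r/(r+1)$ and $1/(r+1)$ has the same class sums as $\bar x$. Lemma 3 gives $\bar x\in P_{\mathcal C}$. ◀

### 3.2 General Inequalities

We need two known results.

▶ **Proposition 7** (Doignon [6])**.** *If finitely many convex subsets of $\mathbb R^k$ have no common integer point, then some $2^k$ or fewer of them have none.*

▶ **Proposition 8** (Balinski and Russakoff [2], see also [5])**.** *Let $\pi^1,\dots,\pi^t\in\mathbb R^k$, and put $a_0=\pi^i_0=0$. The dual transportation polyhedron*
$$R=\{(a,u)\in\mathbb R^k\times\mathbb R^t:\ a_j-u_i\ge\pi^i_j\ \text{ for all } 0\le j\le k,\ i\in[t]\}$$
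*is pointed and has at most $\binom{t+k-1}{k}$ vertices.*

The idea is to certify a valid inequality by at most $2^k$ price vectors for the frequencies. Keeping these prices fixed, we then move almost all rows to vertices of $R$.

**Proof of the upper bound in Theorem 5.** Let $\bar x\in X\setminus P$, and let $c^Tx\ge b$ be valid for $P$ and violated by $\bar x$. Write $\bar{\mathcal Q}=\bar{\mathcal Q}(\{L\})\subseteq\mathbb Z^k$.

For $q\in\bar{\mathcal Q}$, minimizing $c^Tx$ over all $x\in X$ with $\sum_lx_{l,j}=q_j$, $j\in[k]$, is a transportation problem. It has an integral optimum, so its value is at least $b$. By LP duality there is $\pi^q\in\mathbb R^k$ such that, with $\pi_0^q=0$,
$$\pi^q\cdot q+\gamma_q\ge b,\qquad\text{where }\gamma_q=\sum_{l}\min_{0\le j\le k}(c_{l,j}-\pi^q_j).$$
The integer points of $\operatorname{conv}\bar{\mathcal Q}$ are the configurations. Hence this set and the sets $\{y:\pi^q\cdot y+\gamma_q<b\}$, $q\in\bar{\mathcal Q}$, have no common integer point. Proposition 7 selects pairs $(\pi^1,\gamma_1),\dots,(\pi^t,\gamma_t)$ among the $(\pi^q,\gamma_q)$, with $1\le t\le2^k$, such that
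$$\max_{i\in[t]}\,(\pi^i\cdot q+\gamma_i)\ge b\qquad\forall q\in\bar{\mathcal Q}. \tag{6}$$

With $R$ as in Proposition 8, consider the linear program
$$\min\ a^T\bar x\quad\text{s.t.}\quad(a_l,u_l)\in R\quad\forall l\in L,\qquad\sum_lu_{l,i}=\gamma_i\quad\forall i\in[t]. \tag{7}$$
The choice $a=c$, $u_{l,i}=\min_j(c_{l,j}-\pi^i_j)$ is feasible and has value less than $b$. Every feasible solution satisfies, for all $x\in X$ and $i\in[t]$,
$$a^Tx\ \ge\ \sum_l\sum_{j=0}^k(u_{l,i}+\pi^i_j)\,x_{l,j}\ =\ \gamma_i+\sum_{j\in[k]}\pi^i_j\sum_lx_{l,j}.$$
Taking $x=\bar x$ shows that (7) is bounded. Taking feasible plans and using (6) shows that $a^Tx\ge b$ is valid for $P$.

Choose an optimal vertex of (7). There are only $t$ equations, so it lies in a face of $R^n$ of dimension at most $t$. This face is a product of faces of $R$. As in the Shapley–Folkman lemma, all but at most $t$ of the pairs $(a_l,u_l)$ are therefore vertices of $R$. The valid inequality $a^Tx\ge b$ thus has at most $\binom{t+k-1}{k}+t$ classes, and it cuts off $\bar x$. Lemma 3 completes the proof. ◀

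## 4 Worst-Case Instances

We now show that both counts in the preceding proof, of price vectors and of vertices, can nearly be attained by one facet. Let $k\ge6$, and put
$$d=k-1,\qquad\nu=k-2,\qquad m=\lceil\log_2\nu\rceil.$$
In this section the frequencies need not be indexed in increasing order. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the unit vectors. The price vectors will be the corners of a rotated box.

▶ **Lemma 9.** *There is a $d\times d$ matrix $V$ with even integer entries and nonzero, pairwise orthogonal columns $v_1,\dots,v_d$ with the following property. The set $\Pi=\{Vz:z\in\{\pm1\}^d\}$ has subsets $\Pi_1,\dots,\Pi_\nu$, each of size $2^{\nu-1-m}$, with union $\Pi_0$, such that:*

1. *The members of $\Pi$ have distinct first coordinates.*
2. *All $\pi\in\Pi_0$ have the same last coordinate $s^*$ and satisfy $\pi+4\cdot\mathbf 1\in\Pi$.*
3. *For $j\in[\nu]$, the $j$-th coordinates of the members of $\Pi_j$ differ pairwise by at least 4. They exceed the $j$-th coordinates of all members of $\Pi_{j'}$ for $j'\in[\nu]\setminus\{j\}$.*

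**Proof.** Split $[\nu]$ recursively into two parts of nearly equal size. This gives a binary tree of depth $m$, and we may assume that 1 is a deepest leaf. For an inner node $A$ with children $A',A''$, let $h_A\in\mathbb Q^\nu$ equal $|A''|$ on $A'$, $-|A'|$ on $A''$, and 0 elsewhere. These vectors are orthogonal to each other and to $\mathbf 1$.

For each depth $0,\dots,m-1$, call the sum of the $h_A$ at that depth a *selector*. Every selector has a nonzero first entry. For any $j\ne j'$, some selector has nonzero entries of opposite signs at $j$ and $j'$.

Let $U\subseteq\mathbb Q^\nu$ be the orthogonal complement of $\mathbf 1$ and the selectors. It has dimension $\nu-1-m$. As $\nu\ge4$, the children $A,A'$ of the root are inner nodes. The vector $\|h_{A'}\|^2h_A-\|h_A\|^2h_{A'}$ lies in $U$ and has no zero entry. Extend it to an orthogonal basis of $U$. If a basis vector $u$ has no zero entry and another one $u'$ has one, replace them by
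$$u+\tau u'\qquad\text{and}\qquad\tau\|u'\|^2u-\|u\|^2u'.$$
These vectors are orthogonal, and for all but finitely many $\tau\in\mathbb Q$ neither has a zero entry. Repeating this gives an orthogonal basis of $U$ without zero entries.

Append a last coordinate 0 to this basis and to the selectors. The columns of $V$ are, in order, $v_1=2\cdot\mathbf 1$, the vector $(1,\dots,1,-\nu)$, the basis of $U$, and the selectors. Scale $v_2,\dots,v_d$ successively by positive factors, so that all entries are even integers and each nonzero entry of $v_i$ exceeds $\sum_{i'<i}\|v_{i'}\|_\infty$ in absolute value. For sign vectors $z,z'$, the sum
$$(Vz-Vz')_j=\sum_i(z_i-z'_i)(v_i)_j \tag{8}$$
then has the sign of its last nonzero term, and it is a multiple of 4. Property 1 follows, since all columns have a nonzero first entry.

Let $\Pi_j$ consist of the vectors $Vz$ with $z_1=z_2=-1$, arbitrary signs on the basis of $U$, and on each selector the sign of its $j$-th entry ($+1$ if that entry is zero). Only $v_1$ and $v_2$ have a nonzero last entry, and flipping $z_1$ adds $4\cdot\mathbf 1$. This gives property 2.

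The first part of property 3 follows from (8). If $Vz\in\Pi_j$ and $Vz'\in\Pi_{j'}$ with $j'\ne j$, then all selector terms in (8) are nonnegative and at least one is positive. The selectors come last, so the sum is positive. ◀

The next lemma uses one additional frequency to confine the configurations to a coset of a lattice.

▶ **Lemma 10** (cf. Paz and Schnorr [12])**.** *There is an integer matrix $Z$ such that, for every sufficiently large integer $M$, the matrix $W=2MV+Z$ satisfies*
$$W\mathbb Z^d=\Big\{q\in\mathbb Z^d:\sum_{j\in[d]}f_jq_j\equiv0\pmod{f_k}\Big\}$$
*for some distinct positive integers $f_1,\dots,f_k$ depending on $M$.*

**Proof.** Write $V=HT$ with $H$ integral and upper triangular and $T$ unimodular. Let $S$ have ones directly below the diagonal and zeros elsewhere, and put $Z=ST$. Then $W\mathbb Z^d=(2MH+S)\mathbb Z^d$.

For $i<d$, column $i$ of $2MH+S$ expresses $e_{i+1}$, modulo this lattice, as an integer combination of $e_1,\dots,e_i$. Thus $\mathbb Z^d/W\mathbb Z^d$ is cyclic. For large $M$ it has finite order $f_k:=|\det W|$. Identify it with $\mathbb Z/f_k\mathbb Z$, and choose distinct representatives $f_j>f_k$ of the classes of $e_1,\dots,e_d$. ◀

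By (3), the following result gives the lower bound in Theorem 5.

▶ **Proposition 11.** *For $k\ge6$ there is an instance with $k$ frequencies whose polytope $P$ is full-dimensional and has a facet defining inequality with at least $2^{\nu(\nu-1-m)}$ classes.*

**Proof.** We construct an instance and a valid inequality, and then select a facet that contains its tight plans.

*Step 1: The instance.* Let $B=\max_{\pi\in\Pi}\|\pi\|_\infty$ and
$$\Omega=\Pi_0\cup\{\max(\pi^1,\dots,\pi^\nu):\pi^1\in\Pi_1,\dots,\pi^\nu\in\Pi_\nu\},$$
where the maximum is taken componentwise. Let $M$ be a large even integer, and take $W$ and the frequencies from Lemma 10. Note that $V$, $Z$, $B$, and $\Omega$ do not depend on $M$. For a vector $y\in\mathbb Z^d$ with odd entries put
$$q(y)=MVy+M(B+\tfrac12)\mathbf 1+\tfrac12Z(y+\mathbf 1).$$
Since $q(y)-q(y')=\frac12W(y-y')$, these integer vectors form a coset of $W\mathbb Z^d$. Choose $F>0$ such that $F-\sum_{j\in[d]}f_jq(z)_j$ is a nonnegative multiple of $f_k$ for all $z\in\{\pm1\}^d$.

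There are three kinds of lines. For each line we declare some indices *admissible* and fix coefficients $c_{l,j}$ for them. The index 0 is always admissible, with $c_{l,0}=0$.

- *Simple lines.* For each $j\in[d]$ and each integer $s\in[-B,B]$ there is a group $G_{j,s}$ of $M$ lines with admissible index $j$ and $c_{l,j}=s$. For $j=1$ and odd $s$ we use $s+\varepsilon_s$ instead, where $|\varepsilon_s|<1$ is chosen in Step 2.
- *General lines.* For each $w\in\Omega$ there is a line $l_w$ for which all $j\in[d]$ are admissible, with $c_{l_w,j}=w_j$.
- *Filler lines.* There are $F+1$ lines with admissible index $k$ and $c_{l,k}=0$.

Admissibility is not a constraint of the instance. In particular, $P$ is full-dimensional: the plan that runs every line at the largest frequency stays feasible when any one line is changed.

Call a plan *admissible* if it uses only admissible indices and has load exactly $F$. Its *count vector* $q\in\mathbb Z^d$ records how many lines use each index $j\in[d]$. By Lemma 10, $q=q(y)$ for some $y$ with odd entries.

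For $\pi\in\Pi$ put $\pi_0=\pi_k=0$. Let $u_l(\pi)$ be the minimum of $c_{l,j}-\pi_j$ over the admissible indices of $l$, and let $J_l(\pi)$ be the set of indices attaining it. An admissible plan $\sigma$ with count vector $q$ satisfies
$$c(\sigma):=\sum_lc_{l,\sigma(l)}\ \ge\ \pi\cdot q+\sum_lu_l(\pi), \tag{9}$$
with equality if $\sigma(l)\in J_l(\pi)$ for all $l$.

*Step 2: A lower bound for admissible plans.* For $\pi=Vz\in\Pi$ let $b(\pi)=\pi\cdot q(z)+\sum_lu_l(\pi)$. Apart from the $\varepsilon_s$, the simple lines with index $j$ contribute $-\frac M2(\pi_j+B)(\pi_j+B+1)$ to the last sum. Since $\pi_1$ is even, no $\varepsilon_s$ changes the sign of $c_{l,1}-\pi_1$. Hence
$$b(\pi)=\frac M2\big(\|\pi\|^2-dB(B+1)\big)+\rho(\pi)+M\sum_{s\text{ odd},\ s<\pi_1}\varepsilon_s,$$
where
$$\rho(\pi)=\tfrac12\,\pi\cdot Z(z+\mathbf 1)+\sum_{w\in\Omega}u_{l_w}(\pi)$$
does not depend on $M$. By orthogonality, $\|\pi\|$ is constant on $\Pi$.

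Order $\Pi$ by first coordinates, which are distinct by Lemma 9. Whenever $\pi'$ directly follows $\pi$, put $\varepsilon_{\pi_1+1}=(\rho(\pi)-\rho(\pi'))/M$. Set all other $\varepsilon_s$ to zero. For large $M$ we have $|\varepsilon_s|<1$, and $b(\pi)$ takes the same value $b$ for all $\pi\in\Pi$.

Now let $\sigma$ be admissible with count vector $q(y)$. Let $z$ be the sign vector of $y$, and let $\pi=Vz$. By (9),
$$c(\sigma)\ \ge\ b+\tfrac12\,\pi\cdot W(y-z)\ =\ b+\sum_{i\in[d]}\frac{|y_i|-1}{2}\big(2M\|v_i\|^2+z_i\,\pi\cdot Ze_i\big).$$
For large $M$ the brackets are positive for all $z$ and $i$. Thus $c(\sigma)\ge b$ for every admissible plan.

*Step 3: Tight plans.* For $\pi=Vz\in\Pi$, a *$\pi$-plan* is any plan built as follows.

- Give each general line $l$ an arbitrary index in $J_l(\pi)$.
- For each $j\in[d]$, assign $j$ to all lines of the groups $G_{j,s}$ with $s<\pi_j$, and 0 to all lines of those with $s>\pi_j$.
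- In $G_{j,\pi_j}$, assign $j$ to an arbitrary subset of the size needed to reach the count $q(z)_j$, and 0 to the rest.
- Run as many filler lines at frequency $f_k$ as are needed to reach load $F$.

The subset size in the third item differs from $M/2$ by an amount bounded independently of $M$. For large $M$ it lies strictly between 0 and $M$. Every $\pi$-plan is admissible and satisfies $c(\sigma)=b$, by the equality case of (9).

*Step 4: Choice of a facet.* Give all inadmissible positions the coefficient $c_{l,j}=K$. For large $K$, the inequality
$$c^Tx+K\Big(\sum_{l,j}f_jx_{l,j}-F\Big)\ge b \tag{10}$$
is valid for $P$, because a feasible plan that is not admissible gains at least $K$ on the left. It is tight at all $\pi$-plans, $\pi\in\Pi$. Hence it is a positive combination of facet defining inequalities, each of which is tight at all these plans.

Fix $l^-\in G_{d,s^*}$ and $l^+\in G_{d,s^*+4}$. In (10), the coefficient of $x_{l^+,d}$ exceeds that of $x_{l^-,d}$ by 4. So one of these facet defining inequalities, say $a^Tx\ge b'$, has
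$$a_{l^+,d}>a_{l^-,d}. \tag{11}$$

*Step 5: Counting its classes.* Three exchanges give the following facts for all $\pi\in\Pi$.

(i) For $j\in[d]$, all lines $l\in G_{j,\pi_j}$ have the same coefficient $a_{l,j}$, which we call $\alpha_j(\pi_j)$. Indeed, given two of these lines, some $\pi$-plan runs exactly one of them, and swapping them gives another $\pi$-plan.

(ii) Each function $\alpha_j$ is nondecreasing. If $\pi'\in\Pi$ and $\pi_j<\pi'_j$, take a $\pi$-plan and replace a running line of $G_{j,\pi_j}$ by a line of $G_{j,\pi'_j}$. The first plan is tight and the second is feasible.

(iii) For a general line $l$, the difference $a_{l,j}-\alpha_j(\pi_j)$ is the same for all $j\in J_l(\pi)$, where $\alpha_0:=0$. To see this, change the index of $l$ in a $\pi$-plan from $j$ to $j'\in J_l(\pi)$. Run one more line of $G_{j,\pi_j}$ if $j\ne0$, and one fewer of $G_{j',\pi_{j'}}$ if $j'\ne0$. The result is again a $\pi$-plan.

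Let $\pi\in\Pi_0$. The line $l=l_\pi$ has $J_l(\pi)=\{0,\dots,d\}$ and $J_l(\pi+4\cdot\mathbf 1)=[d]$. Applying (iii) to both price vectors and using (11) gives
$$\alpha_j(\pi_j+4)-\alpha_j(\pi_j)=\alpha_d(s^*+4)-\alpha_d(s^*)>0\qquad\forall j\in[d].$$
By (ii) and property 3 of Lemma 9, the map $\pi\mapsto\alpha_j(\pi_j)$ is therefore injective on $\Pi_j$ for every $j\in[\nu]$.

Finally, let $w=\max(\pi^1,\dots,\pi^\nu)$ with $\pi^j\in\Pi_j$. Then $w\ge\pi^j$, and $w_j=\pi^j_j$ by property 3. Hence both 0 and $j$ lie in $J_{l_w}(\pi^j)$, and (iii) yields
$$a_{l_w,j}=\alpha_j(\pi^j_j)\qquad\forall j\in[\nu].$$
The row of $l_w$ thus determines $(\pi^1,\dots,\pi^\nu)$. The facet has at least $\prod_j|\Pi_j|=2^{\nu(\nu-1-m)}$ distinct rows. ◀
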